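# A Sharp Rank Threshold for the Global Convergence of Alternating Projections on Random Unbalanced Column-Wise Orthogonal Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CAPD algorithm extracts a rank-1 term of a column-wise orthogonal $I\times J\times K$ tensor of rank $R$ by alternating projections. Its known guarantees are local. We determine when this iteration, applied to the undeflated tensor, converges globally. We assume real Gaussian factors in the last two modes, $J\to\infty$, $3\le K=J^{o(1)}$ and $R\ge J+K$. Let $R_*<J(K-1)$ solve
$$\frac{R_*}{J}\Big(3+\frac{R_*}{J(K-1)-R_*}\Big)=4\log^2J,$$
and fix $\varepsilon>0$. If $R\le(1-\varepsilon)R_*$, then with high probability almost every start converges to a true component. If $(1+\varepsilon)R_*\le R\le(1-\varepsilon)J(K-1)$, then with high probability an open set of starts converges to a spurious local minimum. For $K=o(\log^2J)$, global convergence thus holds asymptotically up to the identifiability bound $(J-1)(K-1)$. For $K\gg\log^2J$, it ends at $(\frac43+o(1))J\log^2J$.

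*Keywords:* alternating projections, column-wise orthogonal tensor, CP decomposition, global convergence, spurious local minimum, random matrix.

## 1. Introduction

Given two closed sets $\mathcal M$ and $\mathcal N$, alternating projections look for a common point through the recursion
$$x^{(k+1)}=\pi_{\mathcal N}\pi_{\mathcal M}(x^{(k)}).\tag{1}$$
For nonconvex manifolds, the classical guarantees require a start near a transversal [1] or non-tangential [2] intersection point.

In [3], da Silva, Comon and de Almeida combine (1) with deflation to compute the column-wise orthogonal canonical polyadic (CP) decomposition. In their algorithm, CAPD, $\mathcal M$ is spanned by $R$ unknown rank-1 matrices and $\mathcal N$ is the manifold of unit rank-1 matrices. Their analysis is local, although random starts succeed in nearly all of their trials.

The same gap appears for the subspace power method, introduced in [4] as a cheaper form of (1) for symmetric tensors and extended to other formats in [5]. The closest guarantees are those of [6]. For random components, they exclude spurious optima when the rank is a small multiple of the dimension. At overcomplete ranks, they exclude them only above an objective level that a random start does not reach. A superlevel-set theorem for the ordinary power method is given in [7], where the rest of the landscape is left open, and lower bounds on its iteration count are given in [8]. Algebraic algorithms reach $R\sim JK/4$ [9] and $R\sim JK/2$ [10], but say nothing about (1).

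In this paper, we locate the rank at which (1) stops converging globally, for real Gaussian factors with $3\le K=J^{o(1)}$ and $J+K\le R\le(1-\varepsilon)J(K-1)$. Theorem 4.8 treats ranks below $(1-\varepsilon)R_*$, and Theorem 4.11 treats ranks above $(1+\varepsilon)R_*$. Neither the iteration nor its initialization is modified.

The mechanism is spectral. Once $c$ is fixed, finding the best matrix $b\otimes c$ is an eigenvalue problem. Below $R_*$, every $c$ is correlated strongly enough with some component to create an outlying eigenvalue, and this rules out a spurious minimum. Above $R_*$, most $c$ create no outlier, and we find a minimum among them.

The outlier transition is of the type found in [11] and [12]. Separating large from small correlations is an idea used in [6, 7]. Our spectral bound rests on [13] and on a Fock space estimate in the manner of [14]. The leave-one-out identities follow the method of [15], and the last proof uses a continuous form of the isolation idea of [16].

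Section 2 presents the model and Section 3 the iteration. Section 4 contains the theorems and their proofs. Section 5 evaluates the threshold, and Section 6 concludes.

*Notation:* We identify $b\otimes c$ with $bc^{\mathsf T}$. The symbol $\|\cdot\|$ is the Euclidean norm on vectors, including elements of $\mathbb R^J\otimes\mathbb R^K$, and the operator norm on other matrices. A $K\times K$ matrix acts on $\mathbb R^J\otimes\mathbb R^K$ through the second factor. Logarithms are natural, and $[R]=\{1,\dots,R\}$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\varepsilon$. We write $X\approx Y$ if $\|X-Y\|=O(J^{-\delta})$ for a constant $\delta>0$; this relation survives multiplication by $J^{o(1)}$. "With high probability" (w.h.p.) means with probability tending to 1.

## 2. Column-wise orthogonal tensors with random factors

Consider the real tensor $\mathcal T=\sum_{r=1}^Ra_r\otimes b_r\otimes g_r$ with factor matrices $\mathbf A,\mathbf B,\mathbf C$. It is column-wise orthogonal if $\mathbf A^{\mathsf T}\mathbf A=I$ [3, 17]. We let $\mathbf A$ be any such matrix and draw $b_r\sim N(0,I_J/J)$ and $g_r\sim N(0,I_K)$ independently. Only the directions of these vectors affect the iteration. Put $c_r=g_r/\|g_r\|$ and $x_r=b_r\otimes c_r$.

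For a fixed $\varepsilon\in(0,1)$, we assume
$$J\to\infty,\qquad3\le K=J^{o(1)},\qquad J+K\le R\le(1-\varepsilon)J(K-1).\tag{2}$$
Almost surely the $x_r$ are linearly independent. Set
$$\alpha=\frac RJ,\qquad\beta=\frac{\alpha}{K-1},\qquad\Lambda=\alpha\Big(3+\frac{\beta}{1-\beta}\Big).$$
The threshold $R_*$ is defined by $\Lambda=4\log^2J$. Since $\Lambda/R$ increases with $R$, the bound $R\le(1-\varepsilon)R_*$ gives $\Lambda\le4(1-\varepsilon)\log^2J$. Likewise, $R\ge(1+\varepsilon)R_*$ gives $\Lambda\ge4(1+\varepsilon)\log^2J$.

## 3. The alternating projections phase of CAPD

The rows of the mode-1 unfolding $\mathbf T$ span $\mathcal M=\operatorname{span}\{x_1,\dots,x_R\}$. Let $P$ be the orthogonal projector onto $\mathcal M$, let $Q=I-P$, and let $\mathcal N=\{b\otimes c:\|b\|=\|c\|=1\}$. One step of (1) is the map $\Psi$ that sends $x$ to the dominant singular pair of $Px$. It does not increase
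$$F(x)=\|Qx\|^2,\qquad x\in\mathcal N.$$
We call the points $\pm x_r/\|x_r\|$ the *components*. Any other local minimum of $F$ is *spurious*.

**Remark 1.** A component $x$ yields a whole term of $\mathcal T$. Indeed, orthogonality gives $\mathbf T^{\mathsf T}a_r=b_r\otimes g_r$, so the term is $\hat a\otimes x/\|\hat a\|^2$ with $\hat a=(\mathbf T^{\mathsf T})^+x$.

**Remark 2.** If $R\ge(J-1)(K-1)+2$, then $\mathcal M$ and $\mathcal N$ generically meet transversally at each component, in positive dimension. The components are then no longer isolated zeros of $F$.

## 4. Convergence study

We first reduce global convergence to the absence of spurious minima. We then collect spectral estimates and apply them on each side of the threshold.

### 4.1. Reduction to local minima

Saddle avoidance is proved in [4] for a smooth shifted iteration. Since $\Psi$ is neither everywhere smooth nor invertible, it needs a separate argument. Let $T_x=\{u\otimes c+b\otimes w\}$ be the tangent space of the rank-1 cone at $x=b\otimes c$. Its dimension is $J+K-1$.

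**Lemma 4.1.** *Let $3\le K<J$ and $J+K\le R\le(J-1)(K-1)$. Almost surely:*

*(i) the components are the only zeros of $F$, and they are nondegenerate minima;*

*(ii) the critical points with $0<F<1$ are nondegenerate, and two of them with the same value agree up to sign;*

*(iii) $\Psi$ is a local diffeomorphism on an open subset of $\mathcal N$ of full measure.*

*Proof.* (i) By the trisecant lemma [18, Prop. 2.6], the span of $R$ general points of an irreducible nondegenerate projective variety of codimension at least $R$ meets the variety only in those points. The rank-1 matrices have codimension $(J-1)(K-1)$. Moreover, the $x_q$ with $q\ne r$ are generically independent modulo $T_{x_r}$. Hence $\mathcal M\cap T_{x_r}=\mathbb Rx_r$, which is nondegeneracy.

(ii) Fix $\mathcal M$. For $W=(W_1,W_2)\in GL_J\times GL_K$, define
$$h_W(b,c,Y)=\frac{b^{\mathsf T}Yc}{\|W_1^{-\mathsf T}b\|\,\|W_2^{-\mathsf T}c\|\,\|W_1YW_2^{\mathsf T}\|}$$
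on the product of the unit spheres of $\mathbb R^J$, $\mathbb R^K$ and $\mathcal M$. After a change of variables, maximizing over $Y$ gives $\sqrt{1-F}$ for the subspace $W_1\mathcal MW_2^{\mathsf T}$. The critical points with values in $(0,1)$ therefore correspond, and so does their nondegeneracy.

It suffices to compute at $W=(I,I)$. There the gradient of $\log h_W$ in $W$ is
$$\mu=(bb^{\mathsf T}-YY^{\mathsf T},\ cc^{\mathsf T}-Y^{\mathsf T}Y),$$
and the critical equations are $Yc=hb$, $Y^{\mathsf T}b=hc$ and $P(b\otimes c)=hY$. Each matrix in $\mu$ thus has exactly one positive eigenvalue, $1-h^2$, with eigenvector $b$ or $c$. So $\mu$ determines $\pm b\otimes c$.

Along a kernel vector of the Hessian, the critical equations persist to first order. Hence $\dot\mu=0$ forces $\dot b=\dot c=0$, and then $\dot Y=0$. By parametric transversality, the critical points are nondegenerate for almost every $W$.

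Nondegenerate critical points form countably many smooth local branches in $W$. Along two branches with different $\pm b\otimes c$, the difference of the values of $\log h_W$ has nonzero gradient, so it vanishes on a null set. Since each $W$ preserves null sets of factors, Fubini's theorem gives (ii).

(iii) Regard the entries of $b,c,\mathbf B,\mathbf C$ as variables. Let $\mathcal O$ be their polynomial ring, with the Gram determinant of the $b_r\otimes g_r$ inverted. Put $Y=P(b\otimes c)$ and $\chi(t)=\det(t-Y^{\mathsf T}Y)\in\mathcal O[t]$.

We show by specialization that the monic polynomial $\chi$ is irreducible. Take $b=e_{K+1}$ and $\mathcal M=\bigoplus_kV_k\otimes e_k$. Here $V_k$ is spanned by $z_kb+ke_k$ and by coordinate vectors other than $b,e_k$, with $\sum_k\dim V_k=R$. Let $c$ have entries $(z_k^2+k^2)/z_k$. Then $Y^{\mathsf T}Y=\operatorname{diag}(k^2)+zz^{\mathsf T}$, and
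$$\chi=\prod_k(t-k^2)-\sum_kz_k^2\prod_{j\ne k}(t-j^2).$$
This is a quadric in $z$ of rank $K+1\ge3$, with coprime coefficients in $\mathbb R[t]$, so it is irreducible. As $\mathcal O$ is factorial, the general $\chi$ is irreducible over its fraction field. Its roots are therefore generically simple and nonzero.

Put $c'=\operatorname{adj}(t-Y^{\mathsf T}Y)c$ and $b'=Yc'$. At a simple root, these are multiples of the singular vectors. Let $\vartheta\in\mathcal O[t]$ be the sum of the squared minors of order $J+K-1$ of the bilinear form
$$\langle P(u\otimes c+b\otimes w),\ u'\otimes c'+b'\otimes w'\rangle.$$
When $x=e_1\otimes e_1$ and $\mathcal M\supset T_x$, we have $\chi(1)=0\ne\vartheta(1)$. So $\chi$ does not divide $\vartheta$, and their resultant is nonzero. Consequently, for almost all factors and almost all $x$, the form $\langle P\cdot,\cdot\rangle$ pairs $T_x$ and $T_{\Psi(x)}$ nondegenerately.

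Finally, suppose $D\Psi(x)v=0$ with $v\in T_x$, $v\perp x$. Then $Pv$, like $Px$, is orthogonal to $T_{\Psi(x)}\cap\Psi(x)^\perp$. Hence $P(v-sx)\perp T_{\Psi(x)}$ for some $s$, which gives $v=sx=0$. ∎

**Proposition 4.2.** *Under the conclusions of Lemma 4.1, every local minimum of $F$ attracts a neighbourhood of itself at a linear rate. For almost every start, (1) converges to a local minimum.*

*Proof.* Put $y_k=Px^{(k)}$, with $y_0\ne0$. Pythagoras' theorem gives
$$F(x^{(k+1)})+\|y_{k+1}-y_k\|^2\le F(x^{(k)}).$$
So all limit points satisfy $x\in\pi_{\mathcal N}(Px)$, are critical, and share one value $F<1$. By Lemma 4.1 they are finite in number and have distinct images under $P$. Since $y_{k+1}-y_k\to0$, the sequence converges.

In a chart at a critical point, let $\mathsf A\succeq0$ be the mixed second derivative of $\langle Px,x'\rangle$, and let $-\mathsf B$ be its second derivative in $x'$. The Hessian of $F$ is $2(\mathsf B-\mathsf A)$. At a local minimum, $\mathsf B\succ\mathsf A$. Then $x$ is the simple dominant singular pair of $Px$, and $D\Psi=\mathsf B^{-1}\mathsf A$ has spectral radius below 1.

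At any other limit, $\mathsf B\succeq0$ and $\mathsf B-\mathsf A$ is invertible. We can therefore choose coordinates with $\mathsf A=\operatorname{diag}(p_i)$ and $\mathsf B=I-\mathsf A$, where no $p_i$ equals $\frac12$ and some $p_i>\frac12$. Let $v_k$ be the difference of two orbits that stay in a small neighbourhood, and put $V=\sup_k\|v_k\|_\infty$. Stationarity of $x^{(k+1)}$ for $\langle Px^{(k)},\cdot\rangle$ gives
$$(1-p_i)v_{k+1,i}=p_iv_{k,i}+o(V)$$
as the neighbourhood shrinks. Thus $|v_{k,i}|$ for $p_i>\frac12$, and $|v_{k+1,i}|$ for $p_i<\frac12$, are at most a fixed fraction of $V$. It follows that $V=\max_{p_i<1/2}|v_{0,i}|$.

The starts of such orbits therefore lie on a Lipschitz graph of positive codimension. By Lemma 4.1(iii), all its iterated preimages are null. There are only countably many limits to consider. ∎

### 4.2. Spectral estimates

Assume (2) from now on. Passing to subsequences, we may suppose that $K$ is constant or tends to infinity. Put $\kappa=(K\log J)^{-10}=J^{-o(1)}$. Fix a $J^{-100}$-net $\mathcal E$ of the unit sphere of $\mathbb R^K$, of size $\exp(J^{o(1)})$. W.h.p. $\|\mathbf B\|\lesssim\sqrt K$.

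For $S\subset[R]$, let $\mathcal M_S=\operatorname{span}\{x_r:r\in S\}$, and let $Q_S$ project onto $\mathcal M_S^\perp$. For a unit vector $c$, put $\Pi=I-cc^{\mathsf T}$, let $E=E_c$ be the map $b\mapsto b\otimes c$, and define
$$\rho_S(c)=\min_{\|b\|=1}\|Q_SEb\|,\qquad f_S(c)=1-\rho_S(c)^2=\max_{Y\in\mathcal M_S,\,\|Y\|=1}\|Yc\|^2.$$
The function $\rho_S$ is 1-Lipschitz and decreases as $S$ grows. Write $\lambda(\rho)=\rho^{-2}-1$.

For $0<\rho<\rho_S(c)$, set $D=E^{\mathsf T}Q_SE$, $\Sigma=I-cc^{\mathsf T}/\rho^2$ and
$$G_S(\rho,c)=Q_S-Q_SE(D-\rho^2)^{-1}E^{\mathsf T}Q_S.$$
This is the inverse of $Q_S\Sigma Q_S$ on $\mathcal M_S^\perp$, extended by zero. Completing the square gives
$$z^{\mathsf T}G_Sz=\min_b\big(\|Q_S(b\otimes c-z)\|^2-\rho^2\|b\|^2\big).\tag{3}$$
In particular, for $r\notin S$,
$$\rho_{S\cup\{r\}}(c)>\rho\iff x_r^{\mathsf T}G_Sx_r>0.\tag{4}$$

Define the $K\times K$ partial trace $\langle G\rangle$ by $v^{\mathsf T}\langle G\rangle w=J^{-1}\operatorname{tr}(E_v^{\mathsf T}GE_w)$. For $M=\langle G_S\rangle$, put
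$$m=\frac{\operatorname{tr}\Pi M}{K-1},\qquad n=-c^{\mathsf T}Mc=\rho^2\nu,\qquad\nu=\frac1J\operatorname{tr}D(D-\rho^2)^{-1}\ge1.$$
With $M_q=(b_q\otimes I)^{\mathsf T}G_{S\setminus q}(b_q\otimes I)$, we have the exact identity
$$I-M\Sigma=\frac1J\sum_{q\in S}\frac{M_qc_qc_q^{\mathsf T}}{c_q^{\mathsf T}M_qc_q}.\tag{5}$$
To see this, note that $z_q=G_{S\setminus q}x_q$ is orthogonal to $\mathcal M_{S\setminus q}$ and that $\Sigma z_q\in\mathcal M_S$. Hence $I-G_S\Sigma$ and $\sum_qz_qx_q^{\mathsf T}/(x_q^{\mathsf T}z_q)$ both fix every $z_q$ and vanish on $\mathcal M_S^\perp$. They are therefore equal, and (5) is the equality of their partial traces.

The trace of (5) reads
$$(K-1)m+\lambda(\rho)n=K-|S|/J.\tag{6}$$
Thus $m\le2$ always. If $\rho=o(\rho_S(c))$, then $\nu=1+o(1)$ and (6) gives $m\ge\varepsilon/2$.

To handle small $\rho$, put $\Theta=\Pi+\rho cc^{\mathsf T}$ and $\hat G_S=\Theta^{-1}G_S\Theta^{-1}$. Call $(H,\rho,c)$ *admissible* if $|H|\le\sqrt J$ and $L=[R]\setminus H$ satisfies
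$$\rho_L(c)\ge1/J,\qquad0<\rho\le(1-\kappa)\rho_L(c).$$

**Lemma 4.3.** *There are deterministic functions $\bar m(\rho),\bar\nu(\rho)$, independent of $c$, with the following property. Put $\bar M=\bar m\Pi-\bar\nu cc^{\mathsf T}$. W.h.p., every admissible triple satisfies $\|\hat G_L\|\lesssim1/\kappa$ and*
$$\|\langle\hat G_L\rangle-\bar M\|\le J^{-1/6},\qquad\|(\mathbf B_H\otimes I)^{\mathsf T}\hat G_L(\mathbf B_H\otimes I)-I_H\otimes\bar M\|\le J^{-1/6}.$$

*Proof.* Put $\mathcal R=(D-\rho^2)^{-1}$. From $G_LE=-\rho^2Q_LE\mathcal R$ we get
$$\hat G_L=\Pi(Q_L-Q_LE\mathcal RE^{\mathsf T}Q_L)\Pi-\rho(\Pi Q_LE\mathcal RE^{\mathsf T}+E\mathcal RE^{\mathsf T}Q_L\Pi)-ED\mathcal RE^{\mathsf T}.\tag{7}$$
Its norm is $O(1+\|D\mathcal R\|+\|\rho^2\mathcal R\|)=O(1/\kappa)$. Also $\|\mathcal R\|\le J^3$, so (7) is locally $O(J^6)$-Lipschitz in $(\rho,c)$. It thus suffices to obtain errors $J^{-1/5+o(1)}$ when $c\in\mathcal E$ and $\rho$ is a positive multiple of $J^{-100}$, with $\kappa/2$ in place of $\kappa$.

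Let $G'_L$ be (7) with $\mathcal R$ replaced by $(D-\rho^2(1+iJ^{-1/5}))^{-1}$. It is defined for all data and has norm $O(J^{1/5})$. For the triples considered, the resolvent identity gives $\|G'_L-\hat G_L\|\lesssim J^{-1/5}\kappa^{-2}$.

Removing or replacing one $x_r$ changes $G'$ by a matrix of bounded rank, and so changes $\langle G'\rangle$ by $O(J^{-4/5})$. Hence $\langle G'_L\rangle-\langle G'_{[R]}\rangle=O(J^{-3/10})$. By the bounded differences inequality, each entry of $\langle G'_{[R]}\rangle$ is within $J^{-1/5}$ of its mean, except with probability $\exp(-J^{1/5-o(1)})$. By rotation invariance in $\mathbb R^K$, the real part of the mean has the form $\bar M$. This proves the first estimate.

For the second, fix $H$ and condition on the $x_r$ with $r\in L$. Let $N$ be one of the $K^2$ blocks of size $J\times J$ of $\hat G_L$, and let $\xi,\xi'$ be unit vectors. By the Hanson–Wright inequality [19],
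$$|\xi^{\mathsf T}\mathbf B_H^{\mathsf T}N\mathbf B_H\xi'-\langle\xi,\xi'\rangle\operatorname{tr}N/J|\le J^{-1/5}/\kappa$$
except with probability $\exp(-J^{3/5-o(1)})$. A union bound over $H$, the blocks, the grid and $\frac14$-nets for $\xi,\xi'$ involves only $\exp(J^{1/2+o(1)})$ events. ∎

Given $c$, choose the signs of the $c_r$ so that $\gamma_r=\langle c_r,c\rangle\ge0$. Write
$$c_r=\sigma_ry_r,\qquad y_r=\sqrt{d_r}\,c+w_r,\qquad\sigma_r^2=1-\gamma_r^2,\qquad d_r=\gamma_r^2/\sigma_r^2.$$
For fixed $c$, the vector $w_r$ is uniform on the unit sphere of $c^\perp$ and independent of $d_r\sim\chi_1^2/\chi_{K-1}^2$. Integrating the density of $\gamma_r$ gives $\mathbb P(d>u)=K^{O(1)}(1+u)^{-(K-1)/2}$ for $u\ge1/K$.

We will choose constants $\frac12<\theta_1<\theta_2<\cdots$ and put $u_i=J^{2\theta_i/(K-1)}-1$. Then
$$\mathbb P(d>u_i)=J^{-\theta_i+o(1)},\qquad Ku_i\ge2\theta_i\log J,\qquad u_{i+1}/u_i\ge\theta_{i+1}/\theta_i.\tag{8}$$
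Call $r$ *light* if $d_r\le u_1$, and *heavy* otherwise. Write $\mathbb E'[\cdot]=\mathbb E[\,\cdot\,1_{d\le u_1}]$. For $u\ge u_2$, define
$$\psi_j(u)=\mathbb E'\Big(\frac d{u-d}\Big)^j,\qquad\ell(u)=\frac{u(1+\alpha\psi_1)}{1-\beta-\beta\psi_1}.$$

If $K$ is constant, then $\psi_1,\psi_2\to0$ by bounded convergence. If $K\to\infty$, the first three moments of $d$ give $\psi_1\sim1/(Ku)$ and $\psi_2\sim3/(Ku)^2$. Both statements are uniform in $u\ge u_2$. In either case $u\le\ell(u)\lesssim Ku$. Using $(u\psi_1)'=-\psi_2$, we also obtain
$$(1+\alpha\psi_1)\frac{u\ell'(u)}{\ell(u)}=1-\alpha\psi_2-\frac{\beta(\psi_1+\psi_2)(1+\alpha\psi_1)}{1-\beta-\beta\psi_1}=1-(1+o(1))\frac{\Lambda}{(Ku)^2}+o(1).\tag{9}$$
The threshold comes from the sign of (9) near $Ku=2\log J$.

By Chernoff's and Hoeffding's inequalities, with a grid in $u_1/u$, the following holds w.h.p.

**(E)** For every $c\in\mathcal E$, fewer than $\sqrt J-1$ indices are heavy. Moreover, let $\phi$ be a monomial of degree at most 4 in $\sqrt{d/u_1}$ and the coordinates of $w$, times $(1-d/u)^{-j}$ with $j\in\{1,2\}$ and $u\ge u_2$. Then $R^{-1}\sum_{\rm light}\phi(d_r,w_r)=\mathbb E'\phi+O(J^{-1/3})$.

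We need the following result.

**Theorem 4.4.** *[13, Section 2.1] Let $\mathcal L=A_0+\sum_i\xi_iA_i$, with symmetric $N\times N$ coefficients and independent standard Gaussian $\xi_i$. Let $\mathcal L_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$ and $v^2=\|\operatorname{Cov}(\mathcal L)\|$. With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathcal L$ is within $O(\sqrt{v\sigma}\log^{3/4}N+vt)$ of the spectrum of $\mathcal L_{\rm free}$.*

**Lemma 4.5.** *Let $u\ge u_2$ be deterministic. W.h.p., for every $c\in\mathcal E$, the set $L$ of light indices satisfies $\lambda(\rho_L(c))\le(1+\kappa)\ell(u)$.*

*Proof.* Put
$$p=1+\alpha\psi_1+\kappa^2,\qquad\mu=1-\beta-\beta\psi_1-\kappa^2,\qquad\lambda_0=up/\mu\le(1+\kappa)\ell(u).$$
Let $z_r=\sqrt{d_r/\lambda_0}\,c+w_r$, let $X$ have columns $b_r\otimes z_r$ for $r\in L$, and let $\mathsf S=\Pi-cc^{\mathsf T}$. It suffices to prove $X^{\mathsf T}\mathsf SX\succ0$, which says that $\|Yc\|^2<\lambda_0\|Y\Pi\|^2$ for all nonzero $Y\in\mathcal M_L$.

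Condition on a matrix $\mathbf C$ satisfying (E). Then $X$ is Gaussian, with coefficients $A_{jr}=J^{-1/2}(e_j\otimes z_r)e_r^{\mathsf T}$. Realize the semicircular family on Fock space as $s_i=l_i+l_i^*$, where $l_i^*l_{i'}=\delta_{ii'}$. Then $X_{\rm free}=U+V$, with $U=\sum A_i\otimes l_i$ and $V=\sum A_i\otimes l_i^*$. For a $K\times K$ matrix $T$ and a positive diagonal matrix $\Delta$,
$$U^*TU=\operatorname{diag}(z_r^{\mathsf T}Tz_r),\qquad V\Delta^{-1}V^*=\frac1J\sum_{r\in L}\frac{z_rz_r^{\mathsf T}}{\Delta_r}.$$

Apply $\|\xi+\zeta\|^2\ge\mu\|\xi\|^2-\frac\mu{1-\mu}\|\zeta\|^2$ on the range of $\Pi$, and $\|\xi+\zeta\|^2\le p\|\xi\|^2+\frac p{p-1}\|\zeta\|^2$ on its complement. This gives
$$X_{\rm free}^*\mathsf SX_{\rm free}\succeq\Delta-V^*TV,\qquad\Delta_r=\mu\Big(1-\frac{d_r}u\Big),\quad T=\frac\mu{1-\mu}\Pi+\frac p{p-1}cc^{\mathsf T}.$$
By (E),
$$\|T^{1/2}V\Delta^{-1/2}\|^2\le\max\Big\{\frac{\alpha\psi_1}{p-1},\frac{\beta(1+\psi_1)}{1-\mu}\Big\}+J^{-1/4}\le1-\kappa^3.$$
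Hence $X_{\rm free}^*\mathsf SX_{\rm free}\succeq\kappa^4$. Also $\|X_{\rm free}\|\lesssim\sqrt K$.

For $t\ge0$, consider
$$\mathcal L_t=\begin{pmatrix}-\mathsf S&X\\X^{\mathsf T}&tI\end{pmatrix},$$
whose Schur complement is $t+X^{\mathsf T}\mathsf SX$. Its free version has an inverse of norm at most $J^{o(1)}$, uniformly in $t$. Here $\sigma^2\lesssim K$ and $v^2\lesssim1/J$. Theorem 4.4 therefore applies with error $J^{-1/4+o(1)}$ and failure probability $e^{-\sqrt J}$.

A union bound over $\mathcal E$ and a grid of mesh $1/J$ shows that $\mathcal L_t$ is invertible for all $t\in[0,J]$. Since $\|X\|^2\lesssim K$, the matrix $X^{\mathsf T}\mathsf SX$ has no nonpositive eigenvalue. ∎

**Lemma 4.6.** *Assume (E). Let $c\in\mathcal E$, let $S$ be the light set with at most one index removed, and let $0<\rho<\rho_S(c)$. Suppose that $m\ge\kappa^3$, that $m/n\ge u_2$, and that $\Theta^{-1}M_q\Theta^{-1}\approx m\Pi-\nu cc^{\mathsf T}$ for all $q\in S$. Then $\lambda(\rho)/\ell(m/n)\approx1$.*

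*Proof.* Since $\rho^2d_q\le nd_q\le m\le2$, the vectors $\Theta y_q$ are bounded. Hence
$$y_q^{\mathsf T}M_qy_q\approx m-nd_q\gtrsim m,\qquad\sqrt{d_q}\,c^{\mathsf T}M_qy_q\approx-nd_q.$$
The $(c,c)$ entry of (5), together with (E), now gives $\lambda(\rho)n\approx1+\alpha\psi_1(m/n)$. By (6), $m\approx1-\beta-\beta\psi_1(m/n)$. Divide the two relations. ∎

### 4.3. Convergence below the threshold

Let $R\le(1-\varepsilon)R_*$, and choose $\max\{\frac12,\sqrt{1-\varepsilon}\}<\theta_1<\dots<\theta_4<1$. By (8) and (9),
$$u\ell'(u)/\ell(u)\gtrsim1/K\qquad(u\ge u_2).\tag{10}$$
The next lemma shows that every direction $c$ has an outlier.

**Lemma 4.7.** *W.h.p., every unit vector $c$ admits a set $H$ with $|H|\le\sqrt J$ whose complement $L$ satisfies*
$$\rho_L(c)\ge2/J,\qquad\rho_{[R]}(c)\le(1-2\kappa)\rho_L(c),\qquad\rho_L(c)^2\max_{r\in H}d_r\gtrsim1/K.$$

*Proof.* First let $c\in\mathcal E$, and let $H$ be its heavy set. By (8), some $r$ has $d_r>u_4$, except with probability $\exp(-J^{1-\theta_4-o(1)})$. This allows a union bound over $\mathcal E$.

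Lemma 4.5 with $u=u_2$ gives $\rho_L^2u_2\gtrsim1/K$, and hence $\rho_L\gtrsim(KJ)^{-1/2}$. Define $\rho$ by $\lambda(\rho)=\ell(u_3)$, so that $\rho^2u_3\gtrsim1/K$. By Lemma 4.5 and (10), $1-\rho^2/\rho_L^2\gtrsim K^{-2}$. Thus $\rho\le(1-3\kappa)\rho_L$.

Suppose that $\rho_{[R]}(c)>\rho$. By (4) and Lemma 4.3, applied with $S=L$,
$$0<\sigma_r^{-2}x_r^{\mathsf T}G_Lx_r=m-nd_r+O(J^{-1/6})(1+\rho^2d_r).$$
Since $n\ge\rho^2$ and $\rho^2d_r\gtrsim1/K$, this yields $m\ge(1-o(1))nu_4\gtrsim1/K$. Lemma 4.3 for the sets $H\cup\{q\}$ supplies the remaining hypothesis of Lemma 4.6. We obtain $\ell(u_3)/\ell(m/n)\approx1$, which contradicts (10).

Therefore $\rho_{[R]}(c)\le(1-3\kappa)\rho_L(c)$. For an arbitrary $c$, use the set $H$ of its nearest net point and the Lipschitz property. ∎

**Theorem 4.8.** *In the Gaussian model of Section 2, assume (2) and $R\le(1-\varepsilon)R_*$. W.h.p., the components are the only local minima of $F$, and (1) converges linearly to a component from almost every start.*

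*Proof.* By Lemma 4.1 and Proposition 4.2, it suffices to exclude a local minimum $b\otimes c$ with $F=\rho^2>0$. Such a minimum is nondegenerate. So $b$ belongs to the simple smallest eigenvalue of $E^{\mathsf T}QE$, and $c$ is a local minimum of $\rho_{[R]}$ with value $\rho$. Take $H$ and $L$ from Lemma 4.7.

*Step 1: reduction to the heavy indices.* For a unit vector $w\perp c$, put $c(t)=\cos(\rho t)c+\sin(\rho t)w$. The triple $(H,\rho,c(t))$ is admissible for $|t|\le\kappa/2$. Let $\Theta$ refer to $t=0$, and put
$$\omega_r^2=\|\Theta c_r\|^2=\sigma_r^2+\rho^2\gamma_r^2\ge\rho^2.$$
Define two matrices indexed by $H$:
$$N(t)_{rq}=\frac{x_r^{\mathsf T}G_L(\rho,c(t))x_q}{\omega_r\omega_q},\qquad\Delta(t)=\operatorname{diag}\frac{\bar m-(\bar m+\bar\nu\rho^2)\langle c_r,c(t)\rangle^2}{\omega_r^2}.$$
By (3) and local minimality, $N(t)\succeq0$ for small $t$.

Moreover, $N(0)$ is singular. Indeed, choose $z\in\mathcal M_H$ with $Q_L(b\otimes c-z)=Q(b\otimes c)$. Then $z\ne0$ because $\rho<\rho_L$, and (3) gives $z^{\mathsf T}G_Lz=0$.

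*Step 2: comparison with the diagonal matrix.* Since $\|\Theta(t)-\Theta\|\le\rho|t|$, we have $\|\Theta(t)\Theta^{-1}\|\le2$. Lemma 4.3 therefore gives $\|N(t)-\Delta(t)\|\le4J^{-1/6}$. It also shows that $\tilde G(t)=\Theta^{-1}G_L(\rho,c(t))\Theta^{-1}$ has norm $O(1/\kappa)$.

Differentiating the inverse gives
$$\frac{d\tilde G}{dt}=\tilde G\,\frac{d(ee^{\mathsf T})}{dt}\,\tilde G,\qquad e(t)=\frac{\Theta c(t)}\rho=\cos(\rho t)c+\frac{\sin\rho t}\rho w.$$
The vector $e(t)$ and its first two derivatives are bounded, uniformly in $\rho$. Hence $\|\ddot N\|\lesssim\|\mathbf B\|^2\kappa^{-3}\le J^{o(1)}$. Directly, $\|\dot\Delta(0)\|+\|\ddot\Delta\|\lesssim1/\kappa$. A difference quotient with step $J^{-1/12}$ now gives $\dot N(0)\approx\dot\Delta(0)$.

*Step 3: the second-order condition.* Evaluate everything at $t=0$. Let $\xi$ be a unit null vector of $N$, and put $\xi'=\dot\Delta\xi$. Then $\Delta\xi\approx0$. Since diagonal matrices commute,
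$$N\xi'\approx\Delta\dot\Delta\xi=\dot\Delta\Delta\xi\approx0.$$
The function $(\xi+s\xi')^{\mathsf T}N(t)(\xi+s\xi')$ has a local minimum at $s=t=0$. Its Hessian gives
$$2(\xi'^{\mathsf T}\dot N\xi)^2\le(\xi'^{\mathsf T}N\xi')(\xi^{\mathsf T}\ddot N\xi)\approx0.$$
Thus $\|\dot\Delta\xi\|^2\approx0$.

Put $\zeta_r=\rho^2\gamma_r^2/\omega_r^2$. We have $\dot\Delta_r=-2(\bar m+\bar\nu\rho^2)\rho\gamma_r\langle c_r,w\rangle/\omega_r^2$. Summing over an orthonormal basis of vectors $w\perp c$ gives
$$(\bar m+\bar\nu\rho^2)^2\sum_{r\in H}\xi_r^2\,\zeta_r(1-\zeta_r)\approx0.\tag{11}$$

*Step 4: contradiction.* Lemma 4.3 gives $\frac12\le\bar\nu\lesssim1/\kappa$ and $\bar m\le3$. We claim that $\bar m\ge\kappa^3$. If $\rho\le\kappa\rho_L$, this follows from (6). Otherwise Lemma 4.7 provides $r\in H$ with $\zeta_r=\rho^2d_r/(1+\rho^2d_r)\gtrsim\kappa^2/K$. The claim then follows from
$$0\le N_{rr}\approx\Delta_r=\bar m(1-\zeta_r)-\bar\nu\zeta_r.$$

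Put $\bar\zeta=\bar m/(\bar m+\bar\nu)$. The relation $\Delta\xi\approx0$ says that $\sum_r\xi_r^2(\zeta_r-\bar\zeta)^2\approx0$. Together with (11), this gives $\bar\zeta(1-\bar\zeta)\approx0$. But $\bar\zeta(1-\bar\zeta)\gtrsim\kappa^5=J^{-o(1)}$, a contradiction. ∎

**Corollary 4.9.** *Under the assumptions of Theorem 4.8, the following holds w.h.p. Run (1) on the undeflated tensor from independent uniform starts. Almost surely every run yields a term of $\mathcal T$ in the limit, and finitely many runs yield all $R$ terms.*

*Proof.* Each component has an open basin by Proposition 4.2. Apply Theorem 4.8 and Remark 1. ∎

### 4.4. Spurious minima above the threshold

Let $R\ge(1+\varepsilon)R_*$. Then $K\ge\alpha\gtrsim\Lambda\gtrsim\log^2J$. Choose $\epsilon_0>0$ with $1+6\epsilon_0<\sqrt{1+\varepsilon}$, and put
$$\theta_1=1+5\epsilon_0,\qquad\theta_2=1+6\epsilon_0,\qquad t_j=2(1+j\epsilon_0)\log J,\qquad\eta=J^{-2/3}.$$
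Thus $Ku_1\sim t_5$ and $Ku_2\sim t_6$. By (9), there is $u'\in(u_2,2u_2)$ with
$$\ell(u_2)/\ell(u')-1\gtrsim1/K.\tag{12}$$
Call a unit vector $c$ *flat* if $K\gamma_r^2\le t_4$ for all $r$, and write $f=f_{[R]}$. The next lemma shows that at flat vectors no single component has much influence.

**Lemma 4.10.** *There is a deterministic $f_*$, with $f_*\gtrsim1/K$ and $1-f_*\gtrsim1$, such that w.h.p. every flat $c$ and every $r$ satisfy*
$$|f(c)-f_*|\le2\kappa,\qquad0\le f(c)-f_{[R]\setminus r}(c)\le3\eta.$$

*Proof.* Let $\ell_*=\min_{u\ge u_2}\ell(u)$, so that $1/K\le\ell_*\le\ell(1)\lesssim1$. Put $f_*=\ell_*/(1+\ell_*)$. By the Lipschitz property, it suffices to consider points $c\in\mathcal E$ without heavy indices. For these, Lemma 4.5 gives
$$\lambda(\rho_{[R]}(c))\le(1+\kappa)\ell_*.\tag{13}$$

Fix $r$, put $S=[R]\setminus r$, and let $\rho$ vary in $[\kappa,\rho_S(c)-\eta]$. Write $M=m\Pi-ncc^{\mathsf T}+\Xi$. Call $\rho$ *good* if
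$$\|\Xi\|\le J^{-1/10}\quad\text{and}\quad m/n\ge u_2.$$
At a good point, $\kappa^3\le m\le2$, $\kappa^2\le n\le2K$ and $\nu\le J^{o(1)}$. We show that every $\rho$ is good.

*Step 1: concentration.* Let $S'$ be $S$ or $S\setminus q$. Then $\|G_{S'}\|\le1/\eta$. The value of $\nu$ does not increase when an index is removed, so
$$\|G_{S'}\|_F\le\sqrt{JK}+\sqrt{J\nu/\eta}.$$
Apply the Hanson–Wright inequality to the vectors $b_j$ with $j\notin S'$, taking a union bound over the indices, $\mathcal E$ and a $J^{-100}$-grid in $\rho$. W.h.p., $(b_j\otimes I)^{\mathsf T}G_{S'}(b_j\otimes I)$ is always within $J^{-0.99}\|G_{S'}\|_F$ of $\langle G_{S'}\rangle$.

In addition, $G_{S'}-G_S$ has bounded rank, so $\langle G_{S'}\rangle-M=O(1/(J\eta))$. At good points we therefore have $M_q=M+O(J^{-3/20})$. Lemma 4.6 gives
$$\lambda(\rho)/\ell(m/n)\approx1.\tag{14}$$

*Step 2: the bound on $\Xi$ improves itself.* At a good point, multiply (5) by $M^{-1}$ to get
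$$M^{-1}-\Sigma=\frac1J\sum_{q\in S}\frac{y_qy_q^{\mathsf T}}{m-nd_q+y_q^{\mathsf T}\Xi y_q}+O(J^{-1/7}).$$
Split $\Xi=\Xi_1+\Xi_2$, where $\Xi_1=\Pi\Xi\Pi$ is traceless and $\Xi_2$ couples $c$ with $c^\perp$. Averaging over $w$ gives
$$\mathbb E_w[(y^{\mathsf T}\Xi y)yy^{\mathsf T}]=\frac2{K^2-1}\Xi_1+\frac{2d}{K-1}\Xi_2.$$
Expand both sides of the preceding equation to first order in $\Xi$, and use (E). The remainder is at most $J^{-1/5+o(1)}$, and the terms of order zero lie in the span of $\Pi$ and $cc^{\mathsf T}$. The other two parts of the equation read
$$\Big(\frac1{m^2}-\frac{2\alpha}{K^2-1}\mathbb E'\frac1{(m-nd)^2}\Big)\Xi_1=O(J^{-1/7}),$$
$$\Big(\frac1{mn}+2\beta\,\mathbb E'\frac d{(m-nd)^2}\Big)\Xi_2=O(J^{-1/7}).$$
The first coefficient is $(1-O(1/K))/m^2$, and the second is at least $1/(4K)$. Hence $\|\Xi\|\le J^{-1/8}$.

*Step 3: continuity.* At $\rho=\kappa$, Lemma 4.3 and (6) give $\|\Xi\|\lesssim J^{-1/6}$, $m\ge\varepsilon/2$ and $n\le2\kappa^2$. This point is good, with $m/n>u'$.

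Now increase $\rho$. By Step 2, goodness can be lost only after $m/n$ reaches $u_2$. The ratio would have passed through $u'$ earlier. Since $\lambda(\rho)$ decreases, (14) would then contradict (12). So the whole interval is good.

At $\rho=\rho_S-\eta$, Step 1 gives $x_r^{\mathsf T}G_Sx_r\approx\sigma_r^2(m-nd_r)\gtrsim\kappa^3$. By (4), $\rho_S-\eta<\rho_{[R]}\le\rho_S$, which proves the second assertion. At the same point, (14) gives $\lambda(\rho)\ge(1-o(\kappa))\ell_*$. Together with (13), this proves the first. ∎

**Theorem 4.11.** *In the Gaussian model of Section 2, assume (2) and $R\ge(1+\varepsilon)R_*$. W.h.p., $F$ has a nondegenerate local minimum whose value is at least a positive constant depending only on $\varepsilon$. A nonempty open set of starts of (1) converges to it.*

*Proof.* For $s\in[t_2,t_3]$, let
$$\mathcal D_s=\Big\{c:\|c\|=1,\ \max_r\langle g_r,c\rangle^2\le\frac sR\sum_r\langle g_r,c\rangle^2\Big\},\qquad\Phi_s=\max_{\mathcal D_s}f,$$
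with $\Phi_s=0$ if $\mathcal D_s$ is empty. We show that, for a suitable $s$, no constraint is active at a maximizer.

W.h.p., $\mathbf C\mathbf C^{\mathsf T}=R(I+o(1))$ and $\|g_r\|^2\sim K$ for all $r$. Every unit vector within $1/K$ of $\mathcal D_s$ is then flat. Also $\mathcal D_{t_2}$ contains $e_1$ w.h.p., because $Re^{-t_1/2}\to0$.

The function $\mathbb E\Phi_s$ is nondecreasing with values in $[0,1]$. So there are deterministic $s$ and $s'=s+J^{-3/4}$ in $[t_2,t_3]$ with $\mathbb E(\Phi_{s'}-\Phi_s)\le J^{-3/4}$. W.h.p., therefore,
$$\Phi_{s'}-\Phi_s\le\eta.\tag{15}$$

*Step 1: near-maximizers have nearly equal slopes.* Call $(c,Y)\in\mathcal D_{s'}\times\mathcal M$ *near-optimal* if $\|Y\|=1$ and $\|Yc\|^2\ge\Phi_{s'}-4\eta$.

For a unit vector $v$, put $W_t=\exp(tvv^{\mathsf T})$. Replacing $\mathbf C$ by $W_t\mathbf C$ replaces $\mathcal M$ by $\mathcal MW_t$, and $\mathcal D_{s'}$ by the normalization of $W_t^{-1}\mathcal D_{s'}$. The new optimal value is
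$$\varphi(t)=\max_{c\in\mathcal D_{s'},\ Y\in\mathcal M,\ \|Y\|=1}\frac{\|Yc\|^2}{\|YW_t\|^2\,\|W_t^{-1}c\|^2}.$$
Each function in this maximum has bounded first and second derivatives for $|t|\le3$. Its slope at 0 is $2v^{\mathsf T}Z(c,Y)v$, where
$$Z(c,Y)=\|Yc\|^2(cc^{\mathsf T}-Y^{\mathsf T}Y).$$

The variable $\tau=\log(\|\mathbf C^{\mathsf T}v\|/\sqrt R)$ has density $O(\sqrt R)$ and is independent of $(\mathbf B,W_{-\tau}\mathbf C)$. Condition on this pair. As a function of $\tau\in[-2,2]$, the optimal value plus a fixed multiple of $\tau^2$ is convex and $O(1)$-Lipschitz. Its second difference with step $h$ is nonnegative and has integral $O(h^2)$ over $[-1,1]$. Its expectation on the event $|\tau|\le1$ is thus $O(\sqrt R\,h^2)$.

Take $h=J^{-3/5}$. By Markov's inequality, w.h.p.
$$\varphi(h)+\varphi(-h)-2\varphi(0)\le hJ^{-1/15}$$
simultaneously for all $v$ of the form $e_i$ or $(e_i+e_j)/\sqrt2$. Bound $\varphi(h)$ from below with one near-optimal pair, and $\varphi(-h)$ with another. Since $\eta/h=J^{-1/15}$, any two near-optimal pairs satisfy
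$$Z(c,Y)\approx Z(c',Y').\tag{16}$$

*Step 2: near-maximizers are close.* Let $(c,Y)$ be near-optimal. By Lemma 4.10, $\|Yc\|^2=f_*+O(\kappa)$, while $\|Y\tilde c\|^2\le f_*+2\kappa$ for all unit $\tilde c$ within $\sqrt\kappa$ of $c$. This forces $\|\Pi Y^{\mathsf T}Yc\|\lesssim\sqrt\kappa$. Hence
$$Z(c,Y)/f_*=(1-f_*)cc^{\mathsf T}-\Pi Y^{\mathsf T}Y\Pi+O(\sqrt\kappa).$$
Evaluating both sides of (16) at $c$ gives $1-f_*\le(1-f_*)\langle c,c'\rangle^2+O(\sqrt\kappa)$. For one choice of sign, therefore,
$$\|c\mp c'\|\lesssim\kappa^{1/4}.\tag{17}$$

*Step 3: no constraint is active.* Let $\mathcal D^{(r)}$ be defined like $\mathcal D_{s'}$, with $r$ omitted from both the maximum and the sum. Since $s'(1-s/R)\ge s$, we have $\mathcal D_s\subset\mathcal D^{(r)}$.

Choose a maximizer $c^{(r)}$ of $f_{[R]\setminus r}$ on $\mathcal D^{(r)}$ as a measurable function of the other components, taking $e_1$ if that set is empty. It is independent of $g_r$. Thus w.h.p. $\langle g_r,c^{(r)}\rangle^2\le t_1$ for all $r$, and consequently $c^{(r)}\in\mathcal D_{s'}$. By Lemma 4.10 and (15),
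$$f(c^{(r)})\ge\max_{\mathcal D_s}f_{[R]\setminus r}\ge\Phi_s-3\eta\ge\Phi_{s'}-4\eta.$$

Let $c^*$ maximize $f$ on $\mathcal D_{s'}$. Applying (17) to $c^*$ and each $c^{(r)}$ gives
$$|\langle g_r,c^*\rangle|\le\sqrt{t_1}+O(\sqrt K\kappa^{1/4})=\sqrt{t_1}+o(1)\qquad\text{for all }r.$$
Since $s'\ge t_2$, the point $c^*$ is interior to $\mathcal D_{s'}$. It is therefore a local maximum of $f$ on the sphere.

With the optimal $b^*$, the point $b^*\otimes c^*$ is a local minimum of $F$, of value $1-f_*+O(\kappa)\gtrsim1$. Lemma 4.1 and Proposition 4.2 give the remaining assertions. ∎

## 5. Numerical values of the threshold

The fraction $\beta_*=R_*/(J(K-1))$ depends only on $(K-1)/\log^2J$, through
$$\frac{\beta_*(3-2\beta_*)}{1-\beta_*}=\frac{4\log^2J}{K-1}.$$
Table 1 evaluates this asymptotic formula. It does not report simulations.

| $(K-1)/\log^2J$ | 0.1 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
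| $\beta_*$ | 0.974 | 0.863 | 0.719 | 0.500 | 0.241 | 0.127 |

Table 1: The threshold as a fraction of $J(K-1)$.

For $K=o(\log^2J)$ we have $\beta_*\to1$, which is optimal by Remark 2. For example, with $K=3$ the iteration converges globally w.h.p. whenever $J+3\le R\le(2-\varepsilon)J$. For $\log^2J\ll K=J^{o(1)}$ we have $R_*\sim\frac43J\log^2J$, so enlarging the third mode no longer raises the threshold to leading order.

## 6. Conclusion

For real Gaussian factors with $3\le K=J^{o(1)}$ and $R\ge J+K$, we have located, with its exact leading constant, the rank at which the alternating projections phase of CAPD loses global convergence. This rank agrees asymptotically with the identifiability bound precisely when $K=o(\log^2J)$.

The theorems concern the undeflated subspace. They do not cover later deflation stages, where the remaining components are no longer independent. They do not bound the number of iterations or restarts, nor the measure of the spurious basins. Complex factors and balanced formats are not treated.
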